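# Random Sampling Is Asymptotically Minimax for Nearly Isotropic Power-Law Processes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process on $[0,1]^d$ is to be reconstructed by kriging from $n$ exact observations. Its spectral density decays like $|\omega|^{-\alpha d}$ with $\alpha>1$ fixed, so that its smoothness is proportional to the dimension. We let $n\to\infty$ and then $d\to\infty$. Independent uniform sites attain the normalized integrated mean squared error $C_\alpha=\{(\pi/\alpha)/\sin(\pi/\alpha)\}^\alpha$. Suppose that the design must be chosen without knowledge of a geometric anisotropy of relative size $\varepsilon_d$, where $\varepsilon_d\sqrt d\to\infty$. We prove that $C_\alpha$ is then the minimax constant over all designs, random designs included. Under exact isotropy we prove that $C_\alpha$ cannot be improved by designs satisfying a stability condition on their covariance matrices, nor by systematic samplings made of $e^{o(d)}$ translates of a lattice.

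**Key words:** spatial process, kriging, sampling design, minimax constant, high dimension.

## 1 Introduction and Results

The accuracy of kriging depends on where the process is observed. On an interval, asymptotically optimal designs and their error constants are known for large classes of processes, see Su and Cambanis (1993) and Ritter (2000). For isotropic processes in several dimensions, the classical results give the optimal rate or compare particular designs. Lattices were compared by Petersen and Middleton (1962), Matérn (1986), and Künsch, Agrell and Hamprecht (2005). Benhenni (2001) computed the asymptotic error of polynomial predictors on the cubic grid. He raised the questions of asymptotic optimality and of the joint effect of dimension and regularity. We study these questions for the design itself, with regularity proportional to dimension, so that the rate of convergence stays fixed as $d$ grows.

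Let $V(\omega)=\kappa_d|\omega|^d$ be the volume of the ball of radius $|\omega|$ in $\mathbb R^d$. Fix $\alpha>1$. For each $d$ let $\phi$ be an even, positive, continuous function with
$$V(\omega)^\alpha\phi(\omega)\longrightarrow1\qquad(|\omega|\to\infty).$$
Up to a constant factor this includes the Matérn densities of smoothness $\nu=(\alpha-1)d/2$. An *anisotropy* is a symmetric positive definite matrix $A$ of determinant one. The real centered process $X$ has covariance
$$E X(\mathbf t)X(\mathbf 0)=\int_{\mathbb R^d}e^{2\pi i\omega\cdot\mathbf t}\phi(A\omega)\,d\omega .$$
A design $D$ is a set of $n$ sites in $[0,1]^d$. With $\hat X$ the best linear predictor from these sites, computed with the true covariance, put
$$e_A(D)=n^{\alpha-1}\int_{[0,1]^d}E(X(\mathbf t)-\hat X(\mathbf t))^2d\mathbf t,\qquad C_\alpha=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^\alpha .$$

**Theorem 1.** If $U_n$ consists of $n$ independent uniform sites, then for every sequence of anisotropies $A=A_d$,
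$$\limsup_{d\to\infty}\ \limsup_{n\to\infty}\ E\,e_A(U_n)\le C_\alpha .$$

**Example.** For $\nu=d/2$ the rate is $n^{-1}$ and $C_2=\pi^2/4$. Observing the first $n$ Karhunen–Loève coefficients would give the constant $1/(\alpha-1)$, here equal to $1$ (Widom, 1963). For the cubic grid and any $\alpha$, the constant is at least $\frac12\kappa_d^{1-\alpha}(2/3)^{\alpha d}=\exp(\nu\log d-O(d))$, as shown after Lemma 1.

Our main result is a matching lower bound with no condition on the design. Let $Y$ be an $N\times d$ matrix of independent standard normal variables, and put
$$A_Y=(Y'Y)^{1/2}/\det(Y'Y)^{1/(2d)}.$$
When $N/d$ is large, $\|A_Y-I\|=O(\sqrt{d/N})$ in operator norm with high probability.

**Theorem 2.** If $d\le N=o(d^2)$, then for every $\eta>0$,
$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \sup_{|D|=n}\ \Pr\{e_{A_Y}(D)\le C_\alpha-\eta\}=0 .$$

Thus a design can improve on $C_\alpha$ by a fixed margin only for a vanishing proportion of these anisotropies. The next theorem shows that $A=I$ is not an exception for two wide classes of designs.

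A *systematic sampling of order $m$* has the form $n^{-1/d}\Delta\cap[0,1]^d$, where $\Delta$ has density one and is a union of $m$ translates of a lattice. It has $n(1+o(1))$ sites.

For an arbitrary design $\{x_1,\dots,x_n\}$ consider the matrix
$$M_{ij}=\int_{\mathbb R^d}\frac{\exp(2\pi i\,n^{1/d}\omega\cdot(x_i-x_j))}{1+V(\omega)^\alpha}\,d\omega .$$
This is the normalized covariance matrix of the observations for a power-law spectrum whose low-frequency peak has been flattened. For designs $D_{d,n}$, possibly random, let $s_{d,n}$ be the expected empirical distribution of the eigenvalues of $M$. We call the designs *stable* if, for some $c>0$,
$$\limsup_d\limsup_n\int e^{c\lambda}s_{d,n}(d\lambda)<\infty,\qquad \lim_{\eta\downarrow0}\limsup_d\limsup_n s_{d,n}([0,\eta])=0. \tag{1}$$
A bounded condition number of $M$ is sufficient. Independent sites whose average law is uniform are also stable, as shown in the proof of the Corollary. This covers simple and stratified random sampling.

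**Theorem 3.** If the designs $D_{d,n}$ are either (i) systematic samplings of order $m_d=e^{o(d)}$ or (ii) stable, then
$$\liminf_{d\to\infty}\ \liminf_{n\to\infty}\ E\,e_I(D_{d,n})\ge C_\alpha .$$

**Corollary.** Let $\varepsilon_d\sqrt d\to\infty$. For each of the quantities
$$\inf_D\ \sup_{\|A-I\|\le\varepsilon_d}E\,e_A(D),\qquad \sup_{\|A-I\|\le\varepsilon_d}E\,e_A(U_n),\qquad E\,e_I(U_n),$$
the lower and upper limits as $n\to\infty$ both tend to $C_\alpha$ as $d\to\infty$. The infimum is over all random designs with $n$ sites.

We do not know whether Theorem 3 holds for designs satisfying neither (i) nor (ii). No optimality is claimed in a fixed dimension.

Krieg and Sonnleitner (2020) showed that independent sites have the optimal order of worst-case error in a range of Sobolev approximation problems, and asked how their constants depend on $d$. Our constant solves a Marchenko–Pastur equation. That equation, and the differential equation behind Step 2 below, appear as approximations to learning curves in Sollich and Halees (2002). The closest precursor of Theorem 1 is due to Nordio, Chiasserini and Viterbo (2008a,b). They obtained the Marchenko–Pastur law as $d\to\infty$ for random and jittered samples of signals bandlimited to a cube. These two works evaluate particular designs and give no converse over designs. Hoehner and Kur (2025) study an analogous optimality question for random partial coverings.

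The lower bounds use the fraction $p(\omega)$ of the variance at frequency $\omega$ that kriging recovers. Its integral is fixed by the number of sites, a conservation law emphasized by Simon et al. (2023). We show that its radial average cannot decrease faster than a logistic curve. The use of infinitesimal invariances, and the exclusion of negative overlaps in Theorem 3, were suggested by Ruzmaikina and Aizenman (2005) and by the positivity principle of Talagrand (2003).

## 2 Proofs

Let $r$ be the radius of the ball of volume one. We regard radial functions as functions of $V$, so that their integrals in $d\omega$ and $dV$ agree. For $0<b\le1$ and $c>0$ put
$$g=\frac1{b+V^\alpha},\qquad \psi=-\frac Vg\frac{dg}{dV}\in[0,\alpha],\qquad h(c)=\int_0^\infty\frac{dV}{c+V^\alpha}=C_\alpha^{1/\alpha}c^{1/\alpha-1}.$$
A kriging variance is an infimum of positive linear functionals of the covariance. It is therefore increasing and concave in the covariance. It decreases when sites are added. Constants $C$ do not depend on $d$ or $n$, while constants $C_d$ may depend on the model in dimension $d$.

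### Proof of theorem 1

*Step 1. Reduction to a torus.* We first bound the kriging variance $\sigma^2(\mathbf t)$ by local polynomial reproduction, as in Wendland (2005).

Let $Q\subset[0,1]^d$ be a cube of side $L$ containing $\mathbf t$, divided into $J^d$ equal cells. Suppose that every cell contains a site. If $J=J(d,\nu)$ is large, Markov's inequality shows that every polynomial of degree at most $\lfloor\nu\rfloor$ is bounded on $Q$ by twice its largest modulus at these sites. By duality there are weights with $\sum|c_j|\le2$ that reproduce its value at $\mathbf t$. Taylor's formula gives
$$\Big|e^{2\pi i\omega\cdot\mathbf t}-\sum_j c_je^{2\pi i\omega\cdot x_j}\Big|\le C_d\min\{1,(L|\omega|)^{\lfloor\nu\rfloor+1}\},$$
so $\sigma^2(\mathbf t)\le C_dL^{2\nu}$. Some cell is empty with probability at most $J^d\exp(-n(L/J)^d)$. Summing over $L=2^jn^{-1/d}\le1$ gives $E\sigma^2(\mathbf t)\le C_dn^{1-\alpha}$, uniformly in $\mathbf t$.

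Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, such that the set $\{\chi\ne1\}$ contributes at most $1/d$ to $Ee_A(U_n)$. It remains to predict $\chi X$, which we regard as a process on the unit torus.

Translating this process does not change its expected integrated error. By concavity we may therefore replace its covariance by the average over all translations. The resulting stationary process has Fourier variances
$$\lambda_k=\int|\hat\chi(k-\omega)|^2\phi(A\omega)\,d\omega,\qquad k\in\mathbb Z^d.$$
Dominated convergence gives $V(Ak)^\alpha\lambda_k\to\int\chi^2<1$ as $|k|\to\infty$.

Change variables linearly so that the torus has volume $n$ and frequency lattice $n^{-1/d}A\mathbb Z^d$, and multiply the process by $n^{(\alpha-1)/2}$. Write $\langle F\rangle=n^{-1}\sum F(\omega)$ for sums over this lattice. After increasing them, the Fourier variances are $G_0(\omega)/n$. Here $G_0=V^{-\alpha}$, except at a bounded number of frequencies tending to zero, where $0<G_0=O(n^\alpha)$.

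We must bound the mean kriging variance on this torus. We may replace $U_n$ by two independent Poisson samples of fixed intensities $\rho_1,\rho_2$ with $\rho_1+\rho_2<1$. Indeed, the mean error decreases with the sample size, and their total size is at most $n$ with probability tending to one.

Let $F$ be a bounded functional of a Poisson sample of intensity $\rho$, and let $\delta_xF$ be its increment when $x$ is added. We use the Mecke formula together with
$$\frac d{d\rho}EF=\int E\,\delta_xF\,dx,\qquad \operatorname{Var}F\le\rho\int E(\delta_xF)^2dx, \tag{2}$$
see Last and Penrose (2018, Chapters 4, 18, 19).

For either sample let $B(y,z)$ be the covariance of the kriging errors given the sites, and put
$$v=B(0,0),\qquad \gamma(\omega)=\int B(y,0)e^{-2\pi i\omega\cdot y}dy,\qquad G=E\gamma,\qquad \bar v=Ev=\langle G\rangle .$$
The covariance $EB$ is stationary, with Fourier variances $G/n$.

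*Step 2. The first sample removes the spectral peak.* Adding $x$ subtracts $B(y,x)B(x,z)/B(x,x)$ from $B(y,z)$. By (2), stationarity and the Cauchy–Schwarz inequality,
$$\frac{dG}{d\rho}=-E\frac{|\gamma|^2}{v}\le-\frac{G^2}{\bar v}.$$
Hence $G\le G_0/(1+cG_0)$, where $c=\int_0^\rho d\rho'/\bar v$. It follows that
$$\rho=\int\bar v\,dc\le\langle\log(1+cG_0)\rangle .$$
For fixed $c$ the right side tends to $\alpha(C_\alpha c)^{1/\alpha}$ as $n\to\infty$.

Choose $b$, independently of $d$, with $\alpha(C_\alpha b)^{1/\alpha}<\rho_1$. At intensity $\rho_1$ and for large $n$ we then have $c\ge b$. Thus $G\le g_n$, where $g_n=1/b$ at the exceptional frequencies and $g_n=g$ elsewhere. Put $s=\langle g_n\rangle$, so that $s\to h(b)$.

*Step 3. A fixed point inequality.* The error process of the first stage can be observed at the second sample. By concavity and monotonicity, it suffices to treat a stationary process with Fourier variances $g_n/n$, sampled with intensity $\rho=\rho_2$. We also add independent observation noise of variance $\tau>0$, which can only increase the error. From now on $B,v,\gamma,G,\bar v$ refer to this problem.

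If $w_j$ are the kriging weights at the origin, then $\gamma=g_n(1-\sum w_je^{-2\pi i\omega\cdot x_j})$. Therefore
$$\langle|\gamma|^2/g_n\rangle\le v\le s,\qquad \langle|\gamma|\rangle\le s. \tag{3}$$
Also $w_j=B^{(j)}(0,x_j)/(\tau+B^{(j)}(x_j,x_j))$, where $B^{(j)}$ is computed without $x_j$. The Mecke formula and stationarity give
$$G=g_n-\rho g_nE\frac{\gamma}{\tau+v}.$$
Put $S=\tau+\bar v$ and substitute $(\tau+v)^{-1}=S^{-1}+(\bar v-v)/\{S(\tau+v)\}$. We obtain
$$G\le\frac{g_n}{1+\rho g_n/S}+\frac1\tau E\big(|\gamma|\,|v-\bar v|\big).$$
Summing over frequencies and using (3), we have as $n\to\infty$
$$\bar v\le h\Big(\frac\rho{\tau+\bar v}\Big)+\frac s\tau(\operatorname{Var}v)^{1/2}+o(1). \tag{4}$$

*Step 4. Concentration.* By (2), $\operatorname{Var}v\le\tau^{-2}E\int B(y,0)^4dy$. Moreover,
$$\int B(y,0)^4dy\le n^{-3}\sum_{\omega_1+\dots+\omega_4=0}\ \prod_{i=1}^4|\gamma(\omega_i)|.$$
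On the range of summation,
$$|\omega_1+\omega_2|^2+|\omega_1+\omega_3|^2+|\omega_1+\omega_4|^2=\sum_i|\omega_i|^2 .$$
So either one of the three pair sums has length at least $r/2$, or all $|\omega_i|^2\le3r^2/4$.

Normalize convolutions by $1/n$. The Cauchy–Schwarz inequality gives
$$(|\gamma|*|\gamma|)^2\le(g_n*g_n)\,\{(|\gamma|^2/g_n)*(|\gamma|^2/g_n)\},$$
and the same holds with $\gamma$ and $g_n$ restricted to a ball. By (3),
$$\int B(y,0)^4dy\le s^2\Big\{3\sup_{|k|\ge r/2}(g_n*g_n)(k)+b^{-2}(3/4)^{d/2}+o(1)\Big\}.$$
In $(g_n*g_n)(k)$, the terms with $V(\omega)>d$ or $V(k-\omega)>d$ contribute at most $2sd^{-\alpha}$. For $|k|\ge r/2$ the other frequencies lie in a ball centered at $k/2$ of volume $(d^{2/d}-1/16)^{d/2}$. This volume tends to zero, so $\lim_d\limsup_n\operatorname{Var}v=0$.

By (4), $x=\limsup_d\limsup_n\bar v$ satisfies
$$x\le C_\alpha^{1/\alpha}\{(\tau+x)/\rho_2\}^{1-1/\alpha}.$$
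The largest solution of this inequality tends to $C_\alpha$ as $\tau\downarrow0$ and $\rho_2\uparrow1$. This proves the theorem. ∎

### Proof of theorem 2

Consider a periodic set $\Delta=\{y_1,\dots,y_m\}+\Lambda$, where the lattice $\Lambda$ has cell volume $m$ and the $y_j$ are distinct modulo $\Lambda$. The dual lattice $\Gamma$ has cell volume $1/m$. We call its cosets $\theta+\Gamma$ *fibres*. Sums over $\omega'$ run over the fibre of $\omega$.

Write $g_A(\omega)=g(A\omega)$. In $\ell^2(\theta+\Gamma)$ let $P$ be the orthogonal projection on the span of the vectors
$$\big(g_A(\omega)^{1/2}e^{2\pi i\omega\cdot y_j}\big)_{\omega\in\theta+\Gamma},\qquad j=1,\dots,m. \tag{5}$$
These are linearly independent, because distinct characters of $\Gamma$ are. With $p(\omega)=P(\omega,\omega)$ we have
$$\int p\,d\omega=1,\qquad \sum_{\omega'\ne\omega}|P(\omega,\omega')|^2=p(\omega)(1-p(\omega)). \tag{6}$$
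Put $Z_A(\Delta)=\int g_A(1-p)\,d\omega\le h(b)$.

Suppose that $\log g_A$ varies with a parameter, with bounded derivative $f(\omega)$. Differentiation of the projection gives $\dot P=\frac12(fP+Pf)-PfP$. Consequently
$$\dot p(\omega)=\sum_{\omega'\ne\omega}|P(\omega,\omega')|^2\{f(\omega)-f(\omega')\},\qquad \dot Z=\int\Omega f\,d\omega . \tag{7}$$
Here $\Omega\ge0$ is the diagonal of $(I-P)g_A(I-P)$, and $\int\Omega=Z$.

**Lemma 1.** (i) $\liminf_n e_A(n^{-1/d}\Delta\cap[0,1]^d)\ge Z_A(\Delta)$.

(ii) For a design $D$ with $n$ sites, put $\ell=n^{1/d}/(1+d^{-2})$ and $D^*=\ell D+n^{1/d}\mathbb Z^d$. If $n\ge n_0(d,b)$, then for all $D$ and $A$,
$$e_A(D)\ge Z_A(D^*)-2h(b)/d .$$

*Proof.* Let $\sigma_g^2(\mathbf t)$ be the kriging variance from $\Delta$ for the spectral density $g_A$. On each fibre, $g_A^{1/2}$ times the spectral function of a linear predictor lies in the span of (5). Hence
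$$\sigma_g^2(\mathbf t)\ge\int_{\mathbb R^d/\Gamma}\big\|(I-P)\big(g_A^{1/2}e^{2\pi i\omega\cdot\mathbf t}\big)\big\|^2d\theta .$$
Averaging over a cell of $\Lambda$ removes the off-diagonal terms. The mean of $\sigma_g^2$ is thus at least $Z_A(\Delta)$.

The assumptions on $\phi$ give $L^{\alpha d}\phi(L\omega)\ge(1-o(1))g(\omega)$ uniformly in $\omega$ as $L\to\infty$. For (i), dilate by $L=n^{1/d}$ and add the sites of $\Delta$ outside the cube. For (ii), dilate by $L=\ell$ and add the remaining sites of $D^*$. For large $n$ this gives
$$e_A(D)\ge\frac{1-1/d}n\int_{[0,\ell]^d}\sigma_g^2(\mathbf t)\,d\mathbf t .$$
The cube $[0,\ell]^d$ omits at most a fraction $1/d$ of a period cell, and $\sigma_g^2\le h(b)$. ∎

For $\Delta=\mathbb Z^d$ and $A=I$ we have $g(1-p)\ge\frac12\min\{g(\omega),g(\omega+k)\}$, where $k$ is a coordinate vector. Integrating over $|\omega+k/2|\le1$ and letting $b\downarrow0$ proves the bound in the Example.

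Let $c_b$ be the unique solution of $c\,h(b+c)=1$, and put $q_*=c_bg/(1+c_bg)$. Then
$$\int q_*=1,\qquad V\frac{dq_*}{dV}=-\psi q_*(1-q_*),\qquad \int g(1-q_*)=\frac1{c_b},$$
and $1/c_b\to C_\alpha$ as $b\downarrow0$. We call $q:(0,\infty)\to[0,1]$ a *profile* if $\int q\le1$.

**Lemma 2.** (i) Let $q$ be a profile. Suppose that, for some $V_0\in[0,\infty]$, $q\le q_*$ a.e. below $V_0$ and $q\ge q_*$ a.e. above $V_0$. Then $\int g(1-q)\ge1/c_b$.

(ii) Let $q_d$ be profiles such that, for every nonnegative $\chi\in C_c^\infty(0,\infty)$,
$$\int(V\chi)'q_d\,dV\le\int\chi\psi q_d(1-q_d)\,dV+o(1). \tag{8}$$
Then $\liminf_d\int g(1-q_d)\ge1/c_b$.

*Proof.* (i) Since $g$ decreases, $\int g(q-q_*)\le g(V_0)\int(q-q_*)\le0$.

(ii) Let $q$ be a weak-$*$ limit of a subsequence. It is a profile, and $\int gq_d\to\int gq$. By concavity of $x(1-x)$, we have $Vq'\ge-\psi q(1-q)$ in the sense of distributions. Hence
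$$V(q-q_*)'\ge-\psi(1-q-q_*)(q-q_*).$$
After multiplication by a positive integrating factor, $q-q_*$ is therefore nondecreasing, and (i) applies. ∎

By Lemma 1(ii), and since $b$ is arbitrary, it is enough to prove the following statement. For any sequence of periodic sets $\Delta_d$ of density one and any $\eta>0$, the variable $Z=Z_{A_Y}(\Delta_d)$ satisfies
$$\Pr\{Z\le1/c_b-2\eta\}\to0 .$$
Take a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ below $1/c_b-2\eta$ and to $0$ above $1/c_b-\eta$. Suppose that $E\vartheta(Z)$ stays bounded away from zero along a subsequence.

Write $A=A_Y$, and let $\bar p(V)$ be the mean of $p(\omega)$ when $A\omega$ is uniform on the sphere enclosing volume $V$. Then
$$q_d(V)=E\{\vartheta(Z)\bar p(V)\}/E\vartheta(Z)$$
is a profile, and $\int g(1-q_d)\le1/c_b-\eta$. We shall verify (8), which contradicts Lemma 2.

Fix $\omega\ne0$, and choose an orthonormal basis with first vector $\omega/|\omega|$. In Bartlett's decomposition $Y'Y=T'T$, the upper triangular matrix $T$ has independent rows. Its first row $t$ has density proportional to $t_1^{N-1}e^{-|t|^2/2}$ on $t_1>0$. Therefore $\varrho=|t|$ is independent of $t/|t|$ and of the other rows, and $\varrho^2$ is chi-squared with $N+d-1$ degrees of freedom.

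Let $\mathcal D=\varrho\,\partial/\partial\varrho$. Since $V(A\omega')=\kappa_d|T\omega'|^d/\det T$,
$$\mathcal D\log V(A\omega')=dR^2-1, \tag{9}$$
where $R$ is the cosine of the angle between $A\omega$ and $A\omega'$. This derivative equals $d-1$ at $\omega'=\omega$, and is at least $-1$ everywhere. Write $V=V(A\omega)$. From (6) and (7),
$$-\mathcal Dp\le\{(d-1)\psi(V)+\alpha\}\,p(1-p). \tag{10}$$

For $F$ compactly supported in $\varrho$, integration by parts gives $E\mathcal DF=E(\varrho^2-N-d+1)F$. Apply this to $F=\chi(V)p(\omega)\vartheta(Z)$ and integrate in $\omega$:
$$(d-1)\int E\{(V\chi)'p\,\vartheta\}\,d\omega=\int E\big[\chi\{-\vartheta\,\mathcal Dp+(\varrho^2-N)p\,\vartheta-p\,\vartheta'\,\mathcal DZ\}\big]\,d\omega . \tag{11}$$
We bound the three terms on the right.

By (10) and Jensen's inequality, the first is at most
$$(d-1)E\vartheta(Z)\int\chi\psi q_d(1-q_d)\,dV+\alpha\int\chi\,dV .$$

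For the second, integrate first along the ray through $\omega$, on which $\varrho$ is constant. This produces $\int\chi\,dV$ times the weight $V(\omega)/V(A\omega)$. The weight has expectation one, since $\det A=1$ and the law of $A$ is rotation invariant. It equals $\varrho^{1-d}$ times a variable independent of $\varrho$. Under the weighted law, $\varrho^2$ is thus chi-squared with $N$ degrees of freedom. The second term is at most $\sqrt{2N}\int\chi\,dV$.

For the third, (7) and (9) give $|\mathcal DZ|\le\alpha\int\Omega(\omega')(dR^2+1)\,d\omega'$. For fixed $Y$ and $\omega'$, the mean of $dR^2$ over the direction of $A\omega$ is one. The third term is at most $2\alpha h(b)\|\vartheta'\|_\infty\int\chi\,dV$.

Dividing (11) by $(d-1)E\vartheta(Z)$ gives (8) with remainder $O(\sqrt N/d)=o(1)$. ∎

### Proof of theorem 3 (i)

**Lemma 3.** Let $\Gamma$ have density $m$, and let $\theta$ be uniform modulo $\Gamma$. Consider the centered ball of volume $T$ and radius $a$, and let $0<\delta<1$. The probability that $\theta+\Gamma$ has two points in this ball at squared distance at least $2(1+\delta)a^2$ is at most $3\sqrt d\,mT(1-\delta^2)^{d/4}$.

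*Proof.* Rescale so that $a^2=d$, which preserves $mT$. Add to $\theta$ an independent vector $z\sim N(0,\delta I)$, which preserves its law modulo $\Gamma$.

Take $x,x'\in\theta+\Gamma$ with midpoint $y$ and with $l^2=|x-x'|^2/4\ge d(1+\delta)/2$. If $x+z$ and $x'+z$ both lie in the ball, then $|y+z|^2+l^2\le d$. Given $\theta$, this has probability at most
$$E\exp\frac{d-l^2-|y+z|^2}{1-\delta}\le\Big(\frac{1-\delta}{1+\delta}\Big)^{d/2}\exp\Big(d-\frac{|y|^2+l^2}{1+\delta}\Big)=\beta^2\varphi(x)\varphi(x').$$
Here $\varphi$ is the $N(0,(1+\delta)I)$ density and $\beta=(2\pi e)^{d/2}(1-\delta^2)^{d/4}$.

Summing over pairs bounds the conditional probability by $\min\{1,(\beta\sum_x\varphi(x))^2\}\le\beta\sum_x\varphi(x)$. The expectation of this bound is $\beta m$. Finally, Stirling's formula gives $(2\pi e)^{d/2}\le3\sqrt d\,T$. ∎

By Lemma 1(i) we must show that $\liminf_dZ_I(\Delta_d)\ge1/c_b$. For an integer $T$, define $p_T$ as before with $g_T=g1_{\{V\le T\}}$ in place of $g$. Its sum over a fibre is at most $m$. For $V(\omega)\le T$,
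$$p_T(\omega)=\frac{g(\omega)}{g(\omega)+S_T(\omega)},\qquad S_T(\omega)=\min_f\sum_{k\in\Gamma\setminus0}g_T(\omega+k)|f(k)|^2,$$
where $f(k)=\sum_jc_je^{2\pi ik\cdot y_j}$ is subject to $f(0)=1$. Thus $p\le p_T$ on $\{V\le T\}$, and $p_T(\omega)$ decreases in $T$ once $T\ge V(\omega)$.

Pass to a subsequence realizing the lower limit, along which the spherical means of each $p_T$ have a weak-$*$ limit $q^T$. Then $q=\lim_Tq^T$ is a profile, and
$$\liminf_dZ_I(\Delta_d)\ge\int g(1-q).$$

Fix integers $T\ge L\ge2$ and put $T_1=2TL^2$. Since $m=e^{o(d)}$, we can choose $\delta=\delta_d\to0$ so that the bound of Lemma 3, with volume $T_1$, tends to zero. Call a fibre bad if the event in that lemma occurs. The integral of $p_{T_1}$ over the bad fibres is at most their probability, and so tends to zero.

Let $1/L\le V_1<V_2\le L$. Take $\omega_1$ in a good fibre with $V(\omega_1)=V_1$, and put $\omega_2=\lambda\omega_1$, where $\lambda=(V_2/V_1)^{1/d}=1+O(1/d)$. We claim that, uniformly in $k\in\Gamma\setminus0$,
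$$g_T(\omega_2+k)\le(1+o(1))\,g_{T_1}(\omega_1+k). \tag{12}$$

If the left side is nonzero, then $\omega'=\omega_1+k$ satisfies $V(\omega')\le T_1$ for large $d$. If $V(\omega')<1/d$, then $g(\omega')=(1-o(1))\sup g$ and (12) holds. Otherwise both $|\omega_1|$ and $|\omega'|$ are $r(1+o(1))$. As the fibre is good,
$$2\omega_1\cdot\omega'=|\omega_1|^2+|\omega'|^2-|k|^2\ge-o(r^2).$$
Hence $|\omega_2+k|^2\ge|\omega'|^2+2(\lambda-1)\omega_1\cdot\omega'\ge|\omega'|^2(1-o(1/d))$, which again gives (12).

It follows that $S_T(\omega_2)\le(1+o(1))S_{T_1}(\omega_1)$. Put
$$\Phi(x)=\frac{g(V_2)x}{g(V_1)(1-x)+g(V_2)x}.$$
This function is increasing and convex on $[0,1]$, with $\Phi(x)\le x$. For all fibres we therefore have
$$p_T(\omega_2)\ge\Phi(p_{T_1}(\omega_1))-p_{T_1}(\omega_1)1_{\{\omega_1+\Gamma\text{ bad}\}}-o(1).$$
Average over the direction of $\omega_1$ and pass to the weak limit, using convexity both times. Then let $T$ and $L$ tend to infinity. We obtain $q(V_2)\ge\Phi(q(V_1))$ for almost all $V_1<V_2$. Since $q_*(V_2)=\Phi(q_*(V_1))$, Lemma 2(i) applies. Letting $b\downarrow0$ completes the proof. ∎

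### Proof of theorem 3 (ii)

*Step 1. Notation.* For each $d$ choose $n$ large, along a subsequence realizing the lower limit in $n$, and take $\Delta=D_{d,n}^*$ and $m=n$. On each fibre define
$$H(\omega,\omega')=g(\omega)^{1/2}\mu(\omega-\omega')g(\omega')^{1/2},\qquad \mu(k)=\frac1n\sum_je^{2\pi ik\cdot y_j}.$$
Then $P$ is the projection on the range of $H$.

For operators acting on the fibres, put $\operatorname{Tr}F=E\int F(\omega,\omega)\,d\omega$ and $\|F\|_q=(\operatorname{Tr}|F|^q)^{1/q}$. These norms satisfy Hölder's inequality, and
$$\|F\|_2^2=E\int\sum_{\omega'}|F(\omega,\omega')|^2d\omega .$$

By Poisson summation, the nonzero eigenvalues of $H$ on $\theta+\Gamma$ are those of the matrix
$$\Big(\sum_{\lambda\in\Lambda}\hat g(y_i-y_j+\lambda)e^{-2\pi i\theta\cdot\lambda}\Big)_{i,j}.$$
The term $\lambda=0$ lies between $C^{-1}M$ and $CM$, by comparison of the spectral densities. The derivatives of $g$ up to order $d+1$ are integrable, so $|\hat g(x)|\le C_d|x|^{-d-1}$. Because of the gap between the copies of $\ell D$, the remaining terms have operator norm at most $C_dn^{-1/d}$. We take $n$ so large that this is at most $1/d$.

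The mean eigenvalue distributions of these matrices then inherit both conditions in (1). In particular, $\|H\|_q$ is bounded for each finite $q\ge1$.

Write $\xi=\omega/|\omega|$, $u=\log V(\omega)$ and $R=\xi\cdot\xi'$, where primes refer to $\omega'$. Let $\partial$ be $r/d$ times the gradient under simultaneous translation of all the frequencies of a fibre. Then
$$\partial g=-w\xi g,\qquad w=\psi V^{-1/d}\in[0,\alpha/b],$$
while $\mu(\omega-\omega')$ does not change. Applying (7) in the direction $\xi$ gives
$$V\frac{\partial p}{\partial V}\ge-\psi p(1-p)-CV^{1/d}\sum_{\omega'}|P(\omega,\omega')|^2\max(-R,0). \tag{13}$$

Denote entrywise multiplication by $\circ$, and put $F^\sharp=\{R(1-R)\}\circ F$. We have $\max(-R,0)\le|R(1-R)|$ and $\|P\|_2=1$. So the sum in (13) has expected integral at most $\|P^\sharp\|_2$. By Lemmas 1(ii) and 2(ii), applied to the expected spherical means of $p$, it suffices to prove that $\|P^\sharp\|_2\to0$.

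We first prove by induction on $j\ge1$ that
$$\|(H^j)^\sharp\|_2\longrightarrow0. \tag{14}$$

*Step 2. Products.* Assume (14) for all exponents less than $j$. For $1\le i<j$ put $F=R\circ H^i$ and $G=wH^{j-i}$. We claim that $\|(FG)^\sharp\|_2\to0$.

For $l=1,2$ let $z_a$ run over the coordinates of $\xi^{\otimes l}$, regarded as multiplication operators. Then $\sum z_a^2=1$ and $R^l\circ K=\sum z_aKz_a$. This map is unital, trace preserving and completely positive, so it contracts every norm $\|\cdot\|_q$. Moreover
$$R^l\circ(FG)-F(R^l\circ G)=\sum_a[z_a,F]\,Gz_a .$$
Here $\sum\|Gz_a\|_2^2=\|G\|_2^2$, and
$$\sum_a\|[z_a,F]\|_2^2=E\int\sum_{\omega'}2(1-R^l)R^2|H^i(\omega,\omega')|^2d\omega\le4\|(H^i)^\sharp\|_2\|H^i\|_2\to0 .$$
Hence $\|(FG)^\sharp\|_1\le\|F\|_2\|G^\sharp\|_2+o(1)\to0$. Also $\|(FG)^\sharp\|_3\le2\|F\|_6\|G\|_6$ is bounded. The claim follows from $\|K\|_2^4\le\|K\|_1\|K\|_3^3$.

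Put $W(\omega,\omega')=H^j(\omega,\omega')/\{g(\omega)g(\omega')\}^{1/2}$. Only the inner factors $g$ of $W$ change under translation. Thus
$$\xi\cdot\partial W=-\{g(\omega)g(\omega')\}^{-1/2}\sum_{i=1}^{j-1}\big((R\circ H^i)wH^{j-i}\big)(\omega,\omega'),$$
and $\xi'\cdot\partial W$ is the adjoint kernel. With $\zeta=\xi-R\xi'$, we conclude that
$$R(1-R)\,\zeta\cdot\partial W\longrightarrow0\quad\text{in }\|\cdot\|_2\text{ on bounded ranges of }u,u'. \tag{15}$$
For $j=1$ we have $\partial W=0$, so (15) needs no induction hypothesis.

*Step 3. A growth bound.* Let $\mathcal S$ be a set of frequencies and $0<\epsilon<1$. Hölder's inequality for the spectral measure of $H$, together with $H(\omega,\omega)=g(\omega)$, gives
$$\operatorname{Tr}(1_{\mathcal S}H^{2j})\le\{\operatorname{Tr}(1_{\mathcal S}H)\}^{1-\epsilon}\{\operatorname{Tr}H^{1+(2j-1)/\epsilon}\}^\epsilon\le C_\epsilon\Big(\int_{\mathcal S}g\Big)^{1-\epsilon}. \tag{16}$$

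Let $\pi_d$ be the image, under $(u,u',R)$, of the expected measure $\sum_{\omega'}|W(\omega,\omega')|^2d\omega$. Take $\mathcal S=\{s\le u<s+1\}$ in (16). For every bounded interval $J$ and all real $s$,
$$\pi_d([s,s+1)\times J\times[-1,1])\le C\,e^{s(1-\epsilon)}g(e^s)^{-\epsilon}\le C\,e^{s+\alpha\epsilon|s|}, \tag{17}$$
where $C$ depends on $\epsilon$ and $J$. In particular the measures $\pi_d$ are locally bounded.

Let $\pi$ be a vague subsequential limit of $R^2(1-R)^2\pi_d$. It satisfies a bound of the form (17), and has no mass at $R=0$ or $R=1$.

*Step 4. Transport.* On bounded ranges of $u,u'$ we have $\partial u=e^{-u/d}\xi$ and $\partial_a\xi_c=e^{-u/d}(\delta_{ac}-\xi_a\xi_c)/d$. Consequently
$$\zeta\cdot\partial u=1-R^2+O(1/d),\qquad \zeta\cdot\partial u'=0,$$
$$\partial\cdot\zeta=1-R+O(1/d),\qquad |\partial R|=O(1/d).$$

Let $\chi(u,u',R)$ be smooth with compact support. For each fixed $k=\omega'-\omega$, the divergence of $\zeta\chi R^2(1-R)^2|W|^2$ has integral zero in $\omega$. Sum over $k$, take expectations and use (15). In the limit,
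$$\int\Big\{(1-R^2)\frac{\partial\chi}{\partial u}+(1-R)\chi\Big\}\,d\pi=0. \tag{18}$$

Test functions concentrating at $R=-1$ show that $\pi$ has no mass there. On $-1<R<1$, substitute $\chi=e^{-u/(1+R)}\tilde\chi/(1-R^2)$. Then (18) says that $e^{-u/(1+R)}\pi$ is invariant under translation in $u$. So for compact $K\subset(-1,1)$,
$$\pi([s,s+1)\times J\times K)=\int_{[0,1)\times J\times K}e^{s/(1+R)}d\pi .$$

Compare this with (17) for small $\epsilon$. Let $s\to+\infty$ if $K\subset(-1,0)$, and $s\to-\infty$ if $K\subset(0,1)$. In either case the mass must vanish. Therefore $\pi=0$.

This proves (14) on bounded ranges of $u,u'$. By (16), the ranges $|u|>L$ or $|u'|>L$ contribute uniformly little to $\|H^j\|_2$ when $L$ is large. The induction is complete.

*Step 5. Conclusion.* Any subsequence has a further subsequence along which the mean eigenvalue distributions of Step 1 converge, with all their moments, to a law $s_\infty$. By (1), this law has an exponential moment and no atom at zero.

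Polynomials are dense in $L^2$ of a finite measure with an exponential moment. We may therefore approximate $1/\lambda$ by a polynomial in $L^2(\lambda^2s_\infty)$. For each $\eta>0$ this gives a polynomial $f$ with $f(0)=0$ and $\limsup\|P-f(H)\|_2\le\eta$. By (14), $\limsup\|P^\sharp\|_2\le2\eta$. Thus $\|P^\sharp\|_2\to0$, and letting $b\downarrow0$ proves the theorem. ∎

### Proof of the corollary

For fixed $d$, the anisotropies with $\|A-I\|\le\varepsilon_d$ form a compact set. Also $\phi(A\omega)/\phi(A_0\omega)\to1$ uniformly in $\omega$ as $A\to A_0$. A finite net and Theorem 1 therefore give the upper bound $C_\alpha$ for all three quantities.

For the minimax lower bound we may decrease $\varepsilon_d$ so that $\varepsilon_d\to0$. Take $N=\lceil25d/\varepsilon_d^2\rceil=o(d^2)$. With probability at least $1-2e^{-d/2}$, all singular values of $Y$ lie within $2\sqrt d$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13). On this event $\|A_Y-I\|\le5\sqrt{d/N}\le\varepsilon_d$ for large $d$. Averaging over $Y$, independently of the design, Theorem 2 gives the lower bound for the first two quantities.

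For the third quantity we check (1) and apply Theorem 3. We do so for any independent sites whose average law is uniform. Put $y_j=n^{1/d}x_j$.

The matrix $M$ is the Gram matrix of the vectors $(1+V^\alpha)^{-1/2}e^{2\pi i\omega\cdot y_j}$, which have squared norm $s=h(1)$. Let $F_j$ be the corresponding rank-one operators. By Plancherel's theorem, $F=\sum EF_j$ has norm at most one, and its trace is $ns$.

For independent Hermitian matrices,
$$E\operatorname{tr}\exp\sum_j F_j\le\operatorname{tr}\exp\sum_j\log Ee^{F_j}$$
(Tropp, 2012, Lemma 3.4). Apply this to finite-dimensional compressions, using $e^{F_j}\le I+cF_j$ with $c=(e^s-1)/s$. Passing to the limit gives
$$E\operatorname{tr}(e^M-I)\le\operatorname{tr}(e^{cF}-I)\le(e^c-1)ns .$$
This is the first condition in (1).

Next, $M\ge(1+T^\alpha)^{-1}M_T$, where $M_T$ is defined with spectral density $1_{\{V\le T\}}$. The diagonal entries of $M_T$ equal $T$, and Plancherel's theorem gives $E\operatorname{tr}(M_T-TI)^2\le nT$. The expected proportion of eigenvalues of $M_T$ below $T/2$ is thus at most $4/T$. Since $T$ is arbitrary, the second condition in (1) holds. ∎
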